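# Conformal Clustering: Data-Dependent Hashing with Polylogarithmic Overhead, and Balanced Clusters for Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

SMYRF approximates attention by lifting queries and keys to a sphere, projecting them on a random direction, and cutting the sorted lists into equal groups. We turn this recipe into a hashing algorithm with worst-case guarantees. Our algorithm uses a stereographic lift, re-centers it after each projection, and keeps the keys of highest rank.

For every fixed $c>1$ and any $N$ points in $\mathbb R^d$, it answers non-adaptive $c$-approximate nearest neighbor queries in expected time $dN^{1/(2c^2-1)}\operatorname{polylog}N$. Expected preprocessing time is $dN^{1+1/(2c^2-1)}\operatorname{polylog}N$, times the logarithm of the aspect ratio. This removes the $N^{o(1)}$ factor from the bound of Andoni and Razenshteyn, whose exponent is optimal in standard models of hashing. We obtain the same improvement at every interior point of the known time–space trade-off.

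For attention, we compute possibly overlapping clusters of exactly $C$ queries and $C$ keys, at the expected cost of $(N/C)^{(1-\gamma)/(1+\gamma)}\operatorname{polylog}N$ hashing rounds, for any fixed $\gamma\in(0,1)$. With high probability they cover every pair whose logit exceeds the mean of the query's top $C$ logits by a fraction $\gamma$ of the largest margin that the norms allow.

## 1 Introduction

Dense attention compares each of $N$ queries with each of $N$ keys. A common way to avoid this cost is to cluster the tokens and compare only within clusters [1, 2, 3]. SMYRF [1] does so without retraining, using an asymmetric transformation and clusters of equal size. Its exactness theorem *assumes* that a few hashing rounds catch all large inner products. Its authors report that hashing limits the accuracy of the method, and they ask for guarantees and for better hashing schemes.

The theory of Locality Sensitive Hashing (LSH) says what to hope for. Suppose that the wanted key is $c$ times closer to the query than the other keys are. Data-independent hashing needs about $N^{1/c^2}$ rounds [5, 6]. Data-dependent hashing needs $N^{1/(2c^2-1)+o(1)}$ rounds [8], and this exponent is optimal for hash functions with short descriptions [9].

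Three things separate that result from an algorithm like SMYRF:

(i) It recursively searches for dense clusters, removes them and slices them into shells. The analysis loses a factor $N^{o(1)}$ that exceeds every power of $\log N$.

(ii) It is built for one distance scale, while each attention query has its own.

(iii) It returns one approximate neighbor, while attention needs all the important keys, in groups of fixed size.

**Our Contributions:**

**1)** We propose Conformal Clustering. It repeats one step: center the keys on a sphere, project, reweight and sort. It has no search for dense clusters, no shells and no distance parameter.

**2)** We prove that, on every input, it attains the exponents of [8, 10] with polylogarithmic overhead (Theorem 1). This holds for fixed $c$ and on the whole trade-off curve except its two endpoints. The exponents are known. To our knowledge, no earlier algorithm reaches them on worst-case inputs without a superpolylogarithmic loss.

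**3)** We prove a reporting guarantee. The algorithm finds every key that is $c$ times closer than the *root mean square* distance of the query's $C$ nearest keys.

**4)** We derive balanced clusters for attention that contain all pairs with a given relative margin (Theorem 2). For these pairs, our algorithm provably has the coverage property that [1] assumes.

The guarantees concern our algorithm, not SMYRF as published. We report no experiments.

## 2 Background

Given queries $\mathcal Q$, keys $\mathcal K\subset\mathbb R^d$ and values $v_k\in\mathbb R^d$, attention outputs $\sum_k A_{qk}v_k$ for each $q\in\mathcal Q$, where

$$A_{qk}=\frac{e^{q\cdot k}}{\sum_{k'}e^{q\cdot k'}}.$$

A *$c$-approximate nearest neighbor* of $q$ is a key whose distance from $q$ is at most $c$ times the smallest such distance. Throughout, $\gamma=1-1/c^2$. The best known data structures [10] use space $N^{1+\rho_K+o(1)}$ and query time $N^{\rho_Q+o(1)}$, apart from the dependence on $d$, where

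$$\sqrt{\rho_Q}+\gamma\sqrt{\rho_K}=\sqrt{1-\gamma^2}.\tag{1}$$

The symmetric point of this curve is

$$\rho_K=\rho_Q=\frac{1-\gamma}{1+\gamma}=\frac1{2c^2-1}.$$

We work on a real RAM with elementary functions and with Gaussian and Poisson sampling. Keys are distinct, and $\Delta$ bounds the ratio between their largest and smallest pairwise distances. The notation $\tilde O$ hides a power of $\log N$ that depends on the fixed parameters. In construction times it also hides one factor $\log(2\Delta)$.

## 3 Approximating Attention with Conformal Clustering

### 3.1 Motivation

For a center $o\in\mathbb R^d$ and a scale $s>0$, the inverse stereographic projection is

$$u(x)=\frac{\big(2s(x-o),\ s^2-\|x-o\|^2\big)}{s^2+\|x-o\|^2}\in\mathbb R^{d+1}.$$

This is a unit vector. We call its last coordinate the *height* $z(x)$. Direct calculation gives

$$\|u(x)-u(y)\|^2=\|x-y\|^2\,\frac{(1+z(x))(1+z(y))}{s^2}.\tag{2}$$

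Choose $(o,s)$ so that the lifted keys have mean zero. Their mean squared distance from any lifted query is then 2. If a key $p$ is $c$ times closer to $q$ than almost all keys are, (2) gives, up to a small error,

$$u(p)\cdot u(q)\ \ge\ \gamma-(1-\gamma)z(p).$$

A random instance has correlation exactly $\gamma$. An arbitrary instance can therefore fall short only by a term that is *linear* in the height. Since heights average to zero, we can give every key a bonus proportional to its height without changing the total weight to first order. This bonus cancels the shortfall, and it replaces the decomposition of [8].

### 3.2 Problem Formulation

Let $m_C(q)$ be the mean of the $C$ smallest values of $\|q-k\|^2$ over $k\in\mathcal K$. A key $p$ is **prominent** for $q$ if

$$c^2\|q-p\|^2\le m_C(q).$$

For attention, let $M$ bound the key norms, and let $t_C(q)$ be the mean of the $C$ largest logits $q\cdot k$. A pair $(q,k)$ has **margin $\gamma$ at size $C$** if

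$$q\cdot k-t_C(q)\ \ge\ \gamma\,\big(M\|q\|-t_C(q)\big).\tag{3}$$

A **balanced cover** is a collection of clusters, each with exactly $C$ queries and $C$ keys. One round of SMYRF has $N/C$ such clusters, so we say that a cover with $HN/C$ clusters *costs $H$ rounds*.

Clusters may overlap. Some replication is necessary: a key that matters to every query would otherwise force $N/C$ rounds.

### 3.3 Complexity of Conformal Clustering

**Theorem 1.** *Fix $c>1$ and $\rho_K,\rho_Q>0$ satisfying (1). Given $N$ distinct keys in $\mathbb R^d$ and an integer $1\le C\le N$, Conformal Clustering builds lists of at most $4C$ keys each. Their expected total length is $\tilde O(N(N/C)^{\rho_K})$, and the expected construction time is $\tilde O(dN(N/C)^{\rho_K})$.*

*Let $q\in\mathbb R^d$ be independent of the algorithm's random choices. In expectation, $q$ selects $\tilde O((N/C)^{\rho_Q})$ lists in time $\tilde O(d(N/C)^{\rho_Q})$. With probability at least $1-N^{-10}$, these lists contain*

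*(a) every key that is prominent for $q$, and*

*(b) a $c$-approximate nearest neighbor of $q$.*

Taking $C=1$ gives the nearest neighbor bounds in the abstract. Hamming distance is a squared Euclidean distance, so we also obtain Hamming query time $\tilde O(dN^{1/(2c-1)})$ with preprocessing time $\tilde O(dN^{1+1/(2c-1)})$.

**Theorem 2.** *Fix $\gamma\in(0,1)$. Consider $N$ nonzero queries and $N$ keys of norm at most $M$, with distances between keys at least $M/\Delta$. Let $1\le C\le N$ and*

$$H=(N/C)^{(1-\gamma)/(1+\gamma)}.$$

*In expected time $\tilde O(dNCH)$ we can compute a balanced cover of expected cost $\tilde O(H)$ rounds, and evaluate the attention $\hat A$ in which each query attends once to every key that it meets. With probability at least $1-N^{-9}$, every pair satisfying (3) shares a cluster, and*

$$\sum_k|\hat A_{qk}-A_{qk}|\le2\delta_q\qquad\text{for every }q,$$

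*where $\delta_q$ is the dense attention mass of $q$ on the keys that fail (3).*

The algorithm also benefits from larger margins over larger sets of keys.

**Corollary 1.** *Fix an integer $n$ and $\gamma_1,\dots,\gamma_n\in(0,1)$. Let $N=C_0\ge C_1\ge\dots\ge C_n=C$. Theorem 2 holds for the pairs that have margin $\gamma_i$ at size $C_i$ for every $i$, with*

$$H=\prod_{i=1}^n(C_{i-1}/C_i)^{(1-\gamma_i)/(1+\gamma_i)}.$$

The proofs are in the Supplementary Material.

### 3.4 Proposed algorithm: Conformal Clustering

For $\beta\in(0,1/\gamma)$ define

$$\alpha=1-\gamma\beta,\qquad \lambda=\beta+\gamma\alpha,\qquad \kappa=(1-\gamma)\beta+\frac{\gamma}{1+\gamma},\qquad \rho(\beta)=(1-\gamma^2)(\beta^2,\alpha^2).$$

The points $\rho(\beta)$ trace the interior of the curve (1). Let $\beta_0$ satisfy $\rho(\beta_0)=(\rho_K,\rho_Q)$, and put $\eta=1/\lceil\ln N\rceil$.

The state consists of a set of more than $3C$ keys, a probability distribution $\pi$ on them, and a score $a(k)$ for each key. A query carries its own score $a(q)$. A **step** with parameter $\beta$ has four parts.

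**1) Center.** Find $(o,s)$ such that $\|\sum_k\pi_ku(k)\|\le\eta$.

**2) Project.** Draw $\xi\sim\mathcal N(0,\eta I_{d+1})$ and write $\mathcal L(v)=v\cdot\xi-\eta\|v\|^2/2$. Add $\mathcal L(u(k))$ to $a(k)$. Store $(o,s,\xi)$, so that a query can later add $\mathcal L(\lambda u(q))$ to $a(q)$.

**3) Reweight.** Multiply $\pi_k$ by $\exp\big(\mathcal L(u(k))+\eta\kappa z(k)\big)$. Divide all weights by their new sum $Z$.

**4) Balance.** Replace $\pi_k$ by $\min\{t\pi_k,\,1/(3C)\}$, with $t\ge1$ chosen so that the weights sum to one. Record a list consisting of the $3C$ heaviest keys and one key drawn from $\pi$.

**The tree.** Steps are arranged in a tree whose nodes get shorter with depth. Fix a compact interval $I\subset(0,1/\gamma)$ with $\beta_0$ in its interior. The proof will choose a small power of two $\varepsilon$, a large power of two $\ell_0$, and constants $A_0,A_1,A_2$. Put

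$$L=\ln(N/C)+A_0\ln\ln N,\qquad J=\lceil A_1\ln\ln N\rceil .$$

Each node has a label $(\ell,\beta,m)$, which sets its length, its parameter and its multiplicity. The root has $\ell$ equal to the largest power of two not exceeding $L$, $\beta=\beta_0$ and $m=0$. It holds all keys, with uniform weights and zero scores, and performs no steps. Queries start at the root with score zero.

The *successors* of $(\ell,\beta,m)$ are the $O(1)$ labels $(\ell',\beta',m')$ with $\ell'\ge\ell_0$, $\beta'\in I$ and

$$\ell'\in\{\ell,\ell/2\},\qquad \beta'=\beta+i/\sqrt\ell,\qquad m'=m+j\varepsilon\ell,$$

for integers $|i|,|j|\le A_2$. A node of depth less than $J$ has an independent $\mathrm{Poisson}(e^{m'-m})$ number of children with each successor label. After the node's last step, one of its keys or queries **enters** such a child if, respectively,

$$a(k)\ge m'-\rho_KL,\qquad a(q)\ge m'-\rho_QL.\tag{4}$$

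Entering keys keep their weights and scores. A child that no key enters is not built. If at most $3C$ keys enter, the child records them as a list and stops. Otherwise it runs Balance once and then performs $\varepsilon\ell'/\eta$ steps with parameter $\beta'$.

A query selects all lists of all nodes that it enters. We build $\operatorname{polylog}N$ independent trees.

## 4 Related work

LSH is due to Indyk and Motwani [4]. The closest works to ours are the data-dependent schemes [7, 8, 10], which reduce a worst-case instance to pseudo-random ones. The lower bounds in [9, 10] match their exponents in restricted models of hashing. We claim no optimality beyond that. LSH Forest [11] gives a simple data-dependent scheme for Hamming space, with a larger exponent.

Ahle, Aumüller and Pagh [12] prove reporting bounds of the form $C(N/C)^\rho$ using data-independent LSH. Ahle et al. [13] apply [8] to inner product search. Our passage from inner products to distances is that of Neyshabur and Srebro [14].

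Several of our tools are borrowed:

- Overlapping filters appear in [15, 16], and multi-stage filtering with unequal stages in [17].
- Conformal centering goes back to Hersch [18]. Spielman and Teng used it for graph partitioning [19].
- Our centering iteration is the reweighting method for the multivariate $t$-distribution [20].
- The random reweighting follows Eldan's stochastic localization [21], and capping of weights comes from online learning [22].
- The change of measure along one path is the spine method for branching processes [23].

We believe that the height bonus, and the use of conformal centering for hashing, are new.

Some margin condition is needed. Under the Orthogonal Vectors Hypothesis, with polynomial preprocessing, the query exponent must tend to one as $c\to1$ [24]. For batches and $c$ near one, fast matrix multiplication beats hashing [25]. Other guarantees for attention use kernel density estimation [26] or fixed dimension [27]. Recursive splitting into fixed-size clusters is used in practice in [28].

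## 5 Conclusions

Lifting, projecting and sorting suffice to reach the exponents of data-dependent hashing, provided that the lift is conformal and follows the weights of the keys. The resulting algorithm has polylogarithmic overhead on every input. It gives balanced attention clusters that contain all pairs with a fixed relative margin. Whether a short version of it helps on trained models remains to be tested.

# Supplementary Material

We assume that $N$ exceeds a constant. For bounded $N$, a query can select lists containing all the keys.

## 6 The conformal transformation

Write $\bar u=\sum_k\pi_ku(k)$.

**Lemma 1.** *If all weights are at most $1/3$, then $(o,s)$ with $\|\bar u\|\le\eta$ can be found in $O(\eta^{-2}\log(2\Delta))$ passes over the keys.*

*Proof.* Put

$$f(x)=\frac{s^2+\|x-o\|^2}{2s}=\frac{s}{1+z(x)},\qquad F=\sum_k\pi_k\ln f(k).$$

Let $o'$ and $s'^2$ be the mean and the total variance of the keys under the distribution proportional to $\pi_k/f(k)$. Let $f'$ correspond to $(o',s')$. We claim that

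$$\sum_k\pi_k\frac{f'(k)}{f(k)}=\sqrt{1-\|\bar u\|^2}.$$

By translating and scaling, assume $o=0$ and $s=1$. Write $\bar u=(v,\bar z)$. Since $1/f=1+z$ and $\|x\|^2/f=1-z$, we have

$$o'=\frac{v}{1+\bar z},\qquad s'^2=\frac{1-\bar z^2-\|v\|^2}{(1+\bar z)^2}.$$

The sum in question equals $(1+\bar z)s'$, which proves the claim. By Jensen's inequality, replacing $(o,s)$ by $(o',s')$ decreases $F$ by at least $\|\bar u\|^2/2$.

Let $d_{\min}$ and $d_{\max}$ be the extreme distances between keys. Start with $o$ at any key and $s$ equal to its largest distance from another key. Then $F\le\ln d_{\max}$.

For a lower bound, (2) gives $f(x)f(y)\ge\|x-y\|^2/4$. Lay out the weights as arcs of a circle of length one and pair antipodal points. This couples $\pi$ with itself so that paired keys are always distinct. Hence $F\ge\ln(d_{\min}/2)$ for every $(o,s)$, and at most $2\eta^{-2}\ln(2\Delta)$ iterations can have $\|\bar u\|>\eta$. ∎

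**Lemma 2.** *Let $\|\bar u\|\le\eta\le1/9$. Suppose that one of the following holds:*

*(i) all weights are at most $1/(3C)$, and $p$ is prominent for $q$;*

*(ii) the keys within distance $c\|q-p\|$ of $q$ have total weight less than $\eta$.*

*Then*

$$u(p)\cdot u(q)\ge\gamma-(1-\gamma)z(p)-O(\eta).\tag{5}$$

*Proof.* Let $\nu$ be the distribution proportional to $\pi_k(1+z(k))$. Its normalizing constant is at least $1-\eta$, so $\nu_k\le3\pi_k$.

In case (i), every $\nu_k$ is at most $1/C$, so

$$\sum_k\nu_k\|q-k\|^2\ge m_C(q)\ge c^2\|q-p\|^2.$$

In case (ii), the same sum is at least $(1-3\eta)c^2\|q-p\|^2$. In both cases, (2) gives

$$2+2\eta\ \ge\ \sum_k\pi_k\|u(q)-u(k)\|^2\ \ge\ (1-\eta)(1-3\eta)\,c^2\|q-p\|^2\,\frac{1+z(q)}{s^2}.$$

Multiply by $1+z(p)$ and use (2) again to get

$$\|u(p)-u(q)\|^2\le\frac{2(1+z(p))}{c^2}+O(\eta).$$

This is (5), because $1/c^2=1-\gamma$. ∎

## 7 Proof of Theorem 1

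For the analysis, we extend the tree through all nodes that stop or are not built. There we use $(o,s)=(0,1)$, set $Z=1$, and update only scores. We also define the score of every key and query along every path, whether or not it enters the nodes.

### 7.1 Complexity Analysis

Fix a sequence of labels, ending with multiplicity $m$. The expected number of nodes with this sequence is $e^m$.

Along such a path, $e^{a(k)}$ is a martingale of mean one, because $u(k)$ is determined before $\xi$ is drawn. By Markov's inequality, $k$ passes test (4) for the last node with probability at most $e^{\rho_KL-m}$. So $k$ enters at most $e^{\rho_KL}$ of these nodes in expectation. Likewise, $q$ enters at most $e^{\rho_QL}$ of them.

There are $O(1)^J=\operatorname{polylog}N$ label sequences, and each node performs $O(L/\eta)$ steps. By Lemma 1, a step takes time $\tilde O(d)$ per key. It takes time $O(d)$ for a query. Since $e^L=(N/C)\operatorname{polylog}N$, all time and size bounds follow.

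### 7.2 A tilted walk

Fix a query $q$ and a key $p$. At each step write $u_p=u(p)$, $u_q=u(q)$ and

$$h=\alpha u_p+\beta u_q.$$

The *tilted walk* follows a single path from the root, with labels chosen by a rule given in Section 7.3. At each step it uses

$$\xi=\eta h+\zeta,\qquad\zeta\sim\mathcal N(0,\eta I_{d+1}).$$

Let $\Lambda$ be the running sum of $\mathcal L(h)$. Then $e^\Lambda$ is the density of the tilted law with respect to the algorithm's law along the path. Define the *costs*

$$X=\Lambda-a(p),\qquad Y=\Lambda-a(q).$$

The parameters were chosen so that

$$h-u_p=\beta(u_q-\gamma u_p),\qquad h-\lambda u_q=\alpha(u_p-\gamma u_q).$$

Both vectors in parentheses have squared norm $1+\gamma^2-2\gamma\,u_p\cdot u_q$, which lies between $(1-\gamma)^2$ and $(1+\gamma)^2$. Put

$$\tau=\eta\,\frac{1+\gamma^2-2\gamma\,u_p\cdot u_q}{2(1-\gamma^2)}=\Theta(\eta).$$

For any $v$ we have $\mathcal L(h)-\mathcal L(v)=(h-v)\cdot\zeta+\eta\|h-v\|^2/2$. One step therefore changes the costs by

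$$(dX,dY)=\tau\rho(\beta)+\big(\beta(u_q-\gamma u_p)\cdot\zeta,\ \ \alpha(u_p-\gamma u_q)\cdot\zeta\big).\tag{6}$$

The next lemma shows that these costs are repaid in the weight of $p$. Let

$$w(\beta)=\frac1{1-\gamma^2}\Big(\frac\gamma\beta,\ \frac1\alpha\Big).$$

Using $\alpha+\gamma\beta=1$, one checks that for every $\hat\beta$,

$$w(\beta)\cdot\rho(\hat\beta)=1+\frac{\gamma(\hat\beta-\beta)^2}{\alpha\beta}.\tag{7}$$

**Lemma 3.** *At a step where (5) holds, for every value of $\zeta$,*

$$\mathcal L(u_p)+\eta\kappa z(p)\ \ge\ w(\beta)\cdot(dX,dY)-O(\eta^2).$$

*Proof.* Let $D=\gamma-u_p\cdot u_q$. Note that

$$\gamma(u_q-\gamma u_p)+(u_p-\gamma u_q)=(1-\gamma^2)u_p.$$

Together with (6) and (7), this gives

$$w(\beta)\cdot(dX,dY)=u_p\cdot\zeta+\tau=u_p\cdot\zeta+\eta\Big(\frac12+\frac{\gamma D}{1-\gamma^2}\Big).$$

Since $u_p\cdot h=1-\beta D$, we also have

$$\mathcal L(u_p)=u_p\cdot\zeta+\eta\Big(\frac12-\beta D\Big).$$

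Therefore

$$\mathcal L(u_p)+\eta\kappa z(p)-w(\beta)\cdot(dX,dY)=\eta\kappa\Big(z(p)-\frac D{1-\gamma}\Big).$$

By (5), this is at least $-O(\eta^2)$. ∎

### 7.3 Choosing the labels

The *remaining budget* is $r=L\rho(\beta_0)-(X,Y)$. A vector $r$ with positive coordinates can be written uniquely as $\psi\rho(\hat\beta)$, where

$$\psi=\frac{(\gamma\sqrt{r_1}+\sqrt{r_2})^2}{1-\gamma^2},\qquad \hat\beta=\frac{\sqrt{r_1}}{\gamma\sqrt{r_1}+\sqrt{r_2}}.$$

At the root, $\psi=L$ and $\hat\beta=\beta_0$.

Consider a node with label $(\ell,\beta,m)$. Sum each of the two noise terms in (6) over its steps, and do the same for $h\cdot\zeta$. These three sums are martingales of variance $O(\varepsilon\ell)$. Call the node *quiet* if each sum has absolute value at most $b\sqrt{\varepsilon\ell}$. By Chebyshev's inequality we can choose $b=b(\gamma,I)$ so that, given the past, the node is quiet with tilted probability at least $1/2$.

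Since $\mathcal L(h)=h\cdot\zeta+\eta\|h\|^2/2$, a quiet node with $\varepsilon\ell\ge1$ changes $\Lambda$ by at most $b'\varepsilon\ell$, where $b'=b'(\gamma,I)$.

**The rule.** The walk stops after a node that is not quiet, or when $\psi<\ell_0$. Otherwise it moves from $(\ell,\beta,m)$ to the label in which:

- $\ell'$ is the largest power of two not exceeding $\psi$;
- $\beta'$ is the point of $\beta+\mathbb Z/\sqrt\ell$ nearest to $\hat\beta$;
- $m'$ is the least point of $m+\varepsilon\ell\,\mathbb Z$ that is at least $\Lambda+b'\varepsilon\ell'$.

Thus each node uses the point of the trade-off curve that matches the remaining budget. This corrects the random deviations of earlier nodes.

**Lemma 4.** *The constants $A_2,\varepsilon,\ell_0,A_1$ can be chosen, independently of $A_0$, so that the following hold as long as all nodes are quiet.*

*(a) The rule picks successor labels. It stops within $J$ nodes and $O(\eta^{-2})$ steps.*

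*(b) Both $p$ and $q$ pass test (4) for every node, and $\Lambda\le m$ at the end of every node.*

*(c) When the walk stops, the sum of $w(\beta)\cdot(dX,dY)$ over all steps is at least $L-O(J)$.*

*Proof.* Until $\varepsilon$ and $\ell_0$ are fixed, implied constants depend only on $\gamma$ and $I$. We maintain inductively that $\hat\beta$ lies in a fixed compact neighborhood of $\beta_0$ inside the interior of $I$.

Consider a quiet node $(\ell,\beta,m)$ chosen from the budget $\psi\rho(\hat\beta)$. Then $\ell\le\psi<2\ell$ and $|\beta-\hat\beta|\le\ell^{-1/2}$. Let $\Gamma=\Theta(\varepsilon\ell)$ be the sum of $\tau$ over its steps. By (6), the new budget is

$$\psi\rho(\hat\beta)-\Gamma\rho(\beta)+O(\sqrt{\varepsilon\ell})=(\psi-\Gamma)\rho(\hat\beta)+O(\sqrt{\varepsilon\ell}).$$

Take $\varepsilon$ small enough that $\Gamma\le\psi/4$. The coordinates $\psi$ and $\hat\beta$ are smooth functions of the budget, homogeneous of degrees one and zero. So, for $\ell_0$ large in terms of $\varepsilon$,

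$$\psi_{\rm new}=\psi-\Theta(\varepsilon\ell)\ge\psi/2,\qquad \hat\beta_{\rm new}=\hat\beta+O\big(\sqrt{\varepsilon/\ell}\big).\tag{8}$$

By (8), each value of $\ell$ is used by $O(1/\varepsilon)$ nodes. The total movement of $\hat\beta$ is therefore $O(1/\sqrt{\varepsilon\ell_0})$. For large $\ell_0$, this closes the induction and keeps $\beta$ in $I$.

At the start of the node we have

$$b'\varepsilon\ell\le m-\Lambda\le(b'+2)\varepsilon\ell,$$

so at its end $0\le m-\Lambda\le(2b'+2)\varepsilon\ell$. Together with (8), this shows that the next label has $\ell'\in\{\ell,\ell/2\}$, $|\beta'-\beta|=O(\ell^{-1/2})$ and $|m'-m|=O(\varepsilon\ell)$. It is a successor if $A_2$ is large.

Test (4) for this node says that, at its start, $m-\Lambda$ is at most each coordinate of $r$. Both coordinates are $\Omega(\ell)$, so the test is passed when $\varepsilon$ is small. This proves (b).

Now fix $\varepsilon$ and $\ell_0$. By (8), the walk has $O(\log L)$ nodes and $O(L/\eta)$ steps. For large $N$ we have $L\le2\ln N$, which gives (a).

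Finally, (7) shows that $w(\beta)\cdot r\ge\psi$ at the start of the node. By (7) and (8), $w(\beta)\cdot r\le\psi_{\rm new}+O(1)$ at its end. The node thus contributes at least $\psi-\psi_{\rm new}-O(1)$ to the sum in (c). These contributions telescope to at least $L-\ell_0-O(J)$. ∎

### 7.4 Good paths

Under the tilted law, the normalizer of a step has conditional expectation

$$\sum_k\pi_k\exp\big(\eta\,u(k)\cdot h+\eta\kappa z(k)\big)\le1+O(\eta^2).$$

Indeed, $\|\bar u\|\le\eta$, and the mean height is the last coordinate of $\bar u$. The walk has $O(\eta^{-2})$ steps, so the product of all its normalizers has expectation at most a constant $B$.

Call a completed walk **good** if all its nodes are quiet and this product is at most $2^{J+1}B$. All nodes are quiet with probability at least $2^{-J}$. By Markov's inequality, the tilted probability $g$ of a good walk satisfies

$$g\ge2^{-J-1}.$$

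**Lemma 5.** *Suppose that a path of the tree is a good walk, and that (5) holds at every step that the algorithm performs on it. Then $p$ is in a list selected by $q$.*

*Proof.* By Lemma 4(b), $p$ and $q$ enter the nodes of the path. If one of these nodes receives at most $3C$ keys, it records $p$. Assume that this does not happen and that $p$ is never recorded.

Keys whose weight is capped are among the $3C$ heaviest. Hence $p$ is never capped, and Balance never decreases its weight. By Lemma 3, Lemma 4(c) and the bound on the normalizers, its final weight satisfies

$$\ln\pi_p\ \ge\ -\ln N+L-O(J)\ =\ -\ln C+A_0\ln\ln N-O(J).$$

The implied constant does not depend on $A_0$. For large $A_0$, this contradicts $\pi_p\le1/(3C)$. ∎

**Lemma 6.** *Under the algorithm's law, the tree contains a good walk with probability at least $g/(J+1)$.*

*Proof.* Consider only nodes $v$ whose paths obey the rule. Let $g(v)$ be the tilted probability of a good walk, given the history up to the end of $v$. Let $W_v$ be the sum of $e^{\Lambda-m}$ over the last nodes of good walks in the subtree of $v$. Then

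$$\mathbb E[W_v\mid\text{history of }v]=e^{\Lambda(v)-m(v)}g(v).$$

This follows by backward induction on depth. The Poisson mean $e^{m'-m}$ turns $e^{-m'}$ into $e^{-m}$, and the increment of $\Lambda$ changes the child's law to the tilted law. In particular, $W=W_{\rm root}$ has mean $g$.

Expand $W^2$ according to the last common ancestor $v$ of the two nodes. For a Poisson number of independent, identically distributed children, the expected sum over ordered pairs of distinct children is the square of the expected sum. If the two nodes coincide, then $g(v)=1$. Hence

$$\mathbb E W^2=\mathbb E\sum_v\big(e^{\Lambda(v)-m(v)}g(v)\big)^2.$$

If $g(v)>0$, then $\Lambda(v)\le m(v)$ by Lemma 4(b). Each term is therefore at most $e^{\Lambda(v)-m(v)}g(v)$. At each of the $J+1$ depths, these quantities have expected sum at most $g$. So $\mathbb EW^2\le(J+1)g$, and

$$\Pr[W>0]\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac g{J+1}.\qquad∎$$

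*Proof of Theorem 1.* Section 7.1 gives the time and size bounds. By Lemma 6, for each key $p$, one tree contains a good walk with probability at least $1/\operatorname{polylog}N$.

For (a), let $p$ be prominent. Lemma 2(i) gives (5) at every step, so Lemma 5 applies.

For (b), let $p$ be a nearest key and consider a good walk in the tree. If condition (ii) of Lemma 2 holds at every step performed on it, then $p$ is found. Otherwise, at some step the $c$-approximate nearest neighbors have weight at least $\eta$. The key sampled by the preceding Balance is then one of them with probability at least $\eta$, because the samples do not affect the tree.

In each case one tree succeeds with probability at least $1/\operatorname{polylog}N$. Independent repetition and a union bound over the keys finish the proof. ∎

## 8 From lists to balanced clusters

*Proof of Theorem 2.* Use the transformations

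$$F(q)=\Big(\frac{Mq}{\|q\|},\,0\Big),\qquad G(k)=\Big(k,\sqrt{M^2-\|k\|^2}\Big).$$

They satisfy

$$\|F(q)-G(k)\|^2=\frac{2M}{\|q\|}\big(M\|q\|-q\cdot k\big).$$

So (3) holds exactly when $G(k)$ is prominent for $F(q)$ with $c^2=1/(1-\gamma)$. The transformed keys have aspect ratio at most $2\Delta$. Apply Theorem 1 at the symmetric point of (1), and take a union bound over the queries.

For a list $S$, let $\mathcal Q_S$ be the set of queries that select it. The expected value of $\sum_S(|S|+|\mathcal Q_S|)$ is $\tilde O(NH)$.

Cut $S$ into at most four groups of at most $C$ keys. Cut $\mathcal Q_S$ into groups of $C$ queries and at most one smaller group. Each pair of groups forms a *piece*, whose size is the larger of its two cardinalities. The pieces of $S$ have total size at most $4|\mathcal Q_S|+|S|$.

Pack all pieces in order into bins of capacity $C$, opening a new bin when a piece does not fit. Any two consecutive bins hold more than $C$ together, so the expected number of bins is $\tilde O(NH/C)$. Each bin contains at most $C$ queries and $C$ keys. Pad it with arbitrary tokens to obtain a cluster.

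Each query removes repetitions among the keys that it meets and takes the softmax over them. The total expected time is $\tilde O(dNCH)$. Conditioning a probability distribution on a set of mass $1-\delta$ changes it by $2\delta$ in $\ell_1$ norm, and here $\delta\le\delta_q$. ∎

*Proof of Corollary 1.* Apply Theorem 1 to the transformed keys with parameters $(\gamma_1,C_1)$. Apply it again inside each resulting list with $(\gamma_2,C_2)$, and continue in this way. At stage $i$, pass on unchanged any list with fewer than $C_i$ keys. Repeat each application $O(\log N)$ times, so that its failure probability is small in terms of the original $N$.

Deleting keys cannot decrease $m_{C_i}$, so a prominent key stays prominent inside a list. Stage $i$ multiplies both the expected total length and the expected number of lists per query by $\tilde O\big((C_{i-1}/C_i)^{(1-\gamma_i)/(1+\gamma_i)}\big)$. Pack the final lists as above. ∎

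## 9 Things that did not work

**The endpoints of the trade-off.** Lemma 4 needs both coordinates of the budget to be positive. We do not obtain polylogarithmic overhead when $\rho_Q=0$ or $\rho_K=0$. The power of $\log N$ in our bounds depends on $c$ and on the point of the curve, and the proof makes it large.

**The Attention Biclustering objective.** Our clusters overlap, and our guarantee is stated in terms of margins. It is not an approximation ratio for the NP-hard partition problem defined in [1].
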